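# On Earthmover Distance, 0-Extension, and the Constant $\sqrt{8/\pi}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study 0-EXTENSION when the largest distance between terminals is at most $\Delta$ times the smallest, the number of terminals being unrestricted. Karloff, Khot, Mehta, and Rabani obtained an $O(\sqrt\Delta)$-approximation algorithm from the earthmover relaxation. We determine, up to a lower-order term, how far this guarantee can be improved. We prove

1. that the worst integrality ratio of the earthmover relaxation on such instances is at least $\sqrt{8\Delta/\pi}-O(\Delta^{1/4})$;

2. that, assuming the Unique Games Conjecture, for every sufficiently large fixed $\Delta$ it is NP-hard to approximate such instances within $\sqrt{8\Delta/\pi}-O(\Delta^{1/4})$; and

3. that a randomized polynomial-time rounding algorithm achieves the ratio $\sqrt{8\Delta/\pi}+O(\Delta^{1/4})$.

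Both lower bounds are therefore tight up to a factor of $1+o(1)$ as $\Delta\to\infty$. Previously only the order of growth was known.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

An instance of 0-EXTENSION, a problem due to Karzanov [10], consists of a graph $G=(V,E)$ with edge weights $w\ge0$, a set $T\subseteq V$ of $k$ *terminals*, and a metric $d$ on $T$. One seeks a map $\varphi:V\to T$ that fixes the terminals and minimizes $\sum_{\{u,v\}\in E}w(u,v)\,d(\varphi(u),\varphi(v))$. When $d$ is uniform this is MULTIWAY CUT. The *diameter* $\mathrm{diam}(d)$, the largest distance divided by the smallest nonzero one, measures how far an instance is from that case.

Calinescu et al. [3] gave an $O(\log k)$-approximation algorithm, and Fakcharoenphol et al. [7] improved the ratio to $O(\log k/\log\log k)$. Both round the *metric relaxation*, for which Schwartz and Tur [16] proved a lower bound of $\Omega(\log^{2/3}k)$. The stronger *earthmover relaxation* of Charikar and of Chekuri et al. [4] gives each node a probability distribution on $T$. Karloff, Khot, Mehta, and Rabani [9] showed that its integrality ratio is $\Omega(\sqrt{\log k})$. Chen and Zhu [5] recently raised this to $\Omega(\log^{1-\epsilon}k)$ for every fixed $\epsilon>0$. By a theorem of Manokaran et al. [12], these earthmover lower bounds become hardness results under the Unique Games Conjecture.

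The diameter is a parameter in which the extra strength of the earthmover relaxation is known to help. Treating $d$ as uniform and rounding as Kleinberg and Tardos [11] do loses a factor of at most $2\,\mathrm{diam}(d)$. Karloff et al. [9] reduced this to $O(\sqrt{\mathrm{diam}(d)})$. Their algorithm sends nodes that are far from all terminals to one fixed terminal, truncates the other distributions by a lemma of Archer et al. [1], and then applies the rounding of [11]. The exponent cannot be improved: with a random linear code of length $n$, the instance in the appendix of [9] has diameter $O(n)$ and integrality ratio $\Omega(\sqrt n)$. Both arguments lose constant factors at several steps, and neither suggests what the best ratio is.

In this paper we find that ratio asymptotically. Let $\Gamma(\Delta)$ be the supremum of the earthmover integrality ratio over all instances with $\mathrm{diam}(d)\le\Delta$. We show that
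$$\Gamma(\Delta)=\sqrt{8\Delta/\pi}\pm O(\Delta^{1/4}).$$
In Section 3 we prove the lower bound, which is our main result. In Section 4 we deduce hardness of approximation under the Unique Games Conjecture. In Section 5 we give the matching algorithm. The number of terminals in our examples is a very large function of $\Delta$, and we claim no new bound in terms of $k$.

Here is an informal account of the constant. Suppose that two samples from a node's distribution are at expected distance $\rho$. Suppose also that a rounding keeps the node near its distribution with probability $p(\rho)$, and otherwise sends it far away. Now move mass $\delta$ outward by one unit. A nearby label must change with probability about $2\delta$, half of it because mass has left and half because mass has arrived. Each change costs $\rho$. Moreover, $\rho$ grows by $2\delta$, so the node is sent away, at cost $\Delta$, with additional probability $2\delta|p'(\rho)|$. A rounding with ratio $g$ thus needs
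$$2\rho\,p(\rho)-2\Delta\,p'(\rho)\le g,\qquad p(0)=1 .$$
This has a solution with values in $[0,1]$ exactly when $g\ge\sqrt{8\Delta/\pi}$.

The difficulty in the lower bound is that mass spreading at this speed has a center, namely the terminal from which it started. A rounding could simply choose the center. We build a metric in which a nearby label must depend heavily on a few samples from the distribution, and a few samples do not reveal the center. As in [9], our metric combines a fine part with a heavily weighted coarse part. To identify the samples on which a label depends we borrow the tracing argument used for fingerprinting codes and in differential privacy [18, 2, 6]. Our algorithm keeps the two phases of [9], but replaces truncation by a symmetric matrix scaling [17, 13].

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. We scale $d$ so that its nonzero values lie in $[1,\Delta]$. For distributions $\mu,\mu'$ on $T$, let $\mathrm{emd}(\mu,\mu')$ be the least value of $\mathrm E\,d(t,t')$ over couplings of $t\sim\mu$ and $t'\sim\mu'$. Let $\delta_t$ be the point mass at $t$. The earthmover relaxation is
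$$\text{Minimize }\sum_{\{u,v\}\in E}w(u,v)\,\mathrm{emd}(\mu^u,\mu^v)$$
over distributions $\mu^v$ on $T$, with $\mu^t=\delta_t$ for $t\in T$.

If $f$ is $L$-Lipschitz, then $|\sum_tf(t)(\mu_t-\mu'_t)|\le L\cdot\mathrm{emd}(\mu,\mu')$. Also, $\|\mu-\mu'\|_1\le2\,\mathrm{emd}(\mu,\mu')$. By [11], $\Gamma(\Delta)\le2\Delta$.

The following duality is standard; see [8] for MULTIWAY CUT.

**LEMMA 1.** *Let $\mathrm{diam}(d)\le\Delta$, and let $\mathcal M$ be a finite set of distributions on $T$ containing the point masses. There is a random map $\varphi:\mathcal M\to T$ with $\varphi(\delta_t)=t$ such that $\mathrm E\,d(\varphi(\mu),\varphi(\mu'))\le\Gamma(\Delta)\,\mathrm{emd}(\mu,\mu')$ for all $\mu,\mu'\in\mathcal M$.*

PROOF. Consider the game in which one player picks a pair $\mu\ne\mu'$, the other picks $\varphi$, and the payoff is $d(\varphi(\mu),\varphi(\mu'))/\mathrm{emd}(\mu,\mu')$. A mixed strategy $p$ of the first player defines an instance with node set $\mathcal M$ and weights $p(\mu,\mu')/\mathrm{emd}(\mu,\mu')$. This instance has a fractional solution of cost 1. Hence some $\varphi$ has expected payoff at most $\Gamma(\Delta)$ against $p$. Apply the minimax theorem. □

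A *$\gamma$-noisy pair* $(m,m')$ in $[M]^n$ is obtained by choosing $m$ uniformly and resampling each coordinate independently with probability $\gamma$. We use a standard consequence of the General Hypercontractivity Theorem [14, Chapter 10]. For all $M\ge2$ and $\gamma\in(0,1)$ there is a $\chi\in(0,\frac12)$ such that, for every $n$ and all $A,B\subseteq[M]^n$,
$$\Pr[m\in A,\ m'\in B]\le\big(\Pr[m\in A]\cdot\Pr[m'\in B]\big)^{1/2+\chi}.\tag{1}$$

## 3. INTEGRALITY RATIO FOR 0-EXTENSION

Fix positive integers $W,\Lambda$ with $2\Lambda\le\Delta$, and fix $\epsilon\in(0,\frac12)$. Put
$$K=2\Delta^2,\quad\alpha=\frac{\epsilon}{4K\Lambda},\quad\gamma=\frac{\epsilon}{4\Lambda^2},\quad\eta=\frac{\epsilon^2}{9K},\quad M=\left\lceil\frac{8K^2}{\epsilon^2}\right\rceil .$$
Three more integers $D,s,R$ are chosen in this order, each sufficiently large in terms of everything before it.

### 3.1 The Instance

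**Frames:** Let $H=\{-1,1\}^D$, and call its elements *tips*. Let $\mathrm{ham}$ be Hamming distance divided by $D$. A *frame* is a tuple $z=(z_1,\dots,z_M)\in H^M$, viewed as an $M\times D$ matrix. We call the indices $m\in[M]$ its *legs*.

A *random frame* has independent columns. Each column is uniform on $\{-1,1\}^M$ with probability $\alpha$, and is otherwise a constant vector with a uniform sign. The *width* of a frame is its fraction of nonconstant columns. The expected width is at most $\alpha$.

The next lemma is the tracing argument.

**LEMMA 2.** *For $D$ large enough, one can define when a tip $a$ is* tied *to leg $m$ of a frame $z$, so that the following hold.*

*(i) If $\mathrm{ham}(a,z_1)\le\frac14$, then $a$ is tied to some leg of $z$.*

*(ii) Fix $a$ and $m$, and condition a random frame on any values of its rows other than $z_m$. Then $a$ is tied to leg $m$ with probability at most $\eta/M^2$.*

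PROOF. Let $\xi\in\{-1,1\}^M$ be a random column. Its law has full support. In the corresponding $L_2$ space, let $U_m$ consist of the functions with conditional mean zero given $(\xi_{m'})_{m'\ne m}$. The orthogonal complement of $U_m$ consists of the functions that do not depend on $\xi_m$. So only the constants are orthogonal to $U_1+\dots+U_M$. Since $\mathrm E\,\xi_1=0$, we can write $\xi_1=\sum_mf_m(\xi)$ with $f_m\in U_m$.

For a frame with columns $\xi^1,\dots,\xi^D$, declare $a$ tied to leg $m$ if
$$\frac1D\sum_{j=1}^Da_jf_m(\xi^j)\ge\frac1{2M}.$$
The left-hand sides sum over $m$ to $1-2\,\mathrm{ham}(a,z_1)$, which gives (i). Under the conditioning in (ii), the $D$ summands are independent with mean zero. Chebyshev's inequality bounds the probability by $4M^2\|f_m\|_\infty^2/D$, and $f_m$ does not depend on $D$. □

**Stars:** For $r\in[\Lambda]$ define a graph $Y_r$. Start with the vertex set $H$. For every frame $z\in H^M$ add a new *center*, and join it to each $z_m$ by a new path of length $r$, the $m$th leg of the *star* of $z$. Let $\mathrm{dist}_r$ be the shortest-path metric of $Y_r$.

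Each vertex $y$ has a *list* $L(y)\subseteq H$. If $y$ is a tip, then $L(y)=\{y\}$. Otherwise $y$ lies in the star of a unique frame $z$, and $L(y)=\{z_1,\dots,z_M\}$.

**LEMMA 3.** *If $j\ge0$ and $\sum_{i=1}^j\mathrm{dist}_r(y,y_i)<2r$, then the lists $L(y),L(y_1),\dots,L(y_j)$ have a common element.*

PROOF. Take $y$ together with a shortest path to each $y_i$. This connected subgraph has fewer than $2r$ edges. Distinct tips are at distance at least $2r$, so it contains at most one tip. If it contains none, it lies inside one star and all the lists are equal. If it contains a tip $a$, each of its other vertices lies in a star having $a$ as a tip. □

**Terminals:** Put $T=\prod_{r\in[\Lambda]}V(Y_r)^R$. A terminal $t$ has coordinates $t_{rc}\in V(Y_r)$, for $r\in[\Lambda]$ and $c\in[R]$.

**Metric on terminals:** Let $\mathrm{Haus}$ be Hausdorff distance with respect to $\mathrm{ham}$. Define the semimetrics
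$$d_r(t,t')=\frac1R\sum_c\mathrm{dist}_r(t_{rc},t'_{rc}),\qquad h_r(t,t')=\frac1R\sum_c\mathrm{Haus}\big(L(t_{rc}),L(t'_{rc})\big).$$
For $t\ne t'$ put
$$d(t,t')=\min\Big\{\Delta,\ \max\Big\{1,\ \max_rd_r(t,t')+K\sum_rh_r(t,t')\Big\}\Big\}.$$
This is a metric with nonzero values in $[1,\Delta]$.

**Input graph:** The node set $\mathcal M$ consists of the distributions on $T$ whose entries are multiples of $1/s$, with $t$ identified with $\delta_t$. We need not specify weights. Instead we fix the random map $\varphi$ of Lemma 1 and show that its existence forces $\Gamma(\Delta)$ to be large.

We use only the following nodes. Let $Z=(z^{rc})$ be an array of independent random frames, independent of $\varphi$. An *atom* is a pair $x=(\ell,m)$, consisting of a *level* $\ell\in\mathbb Z$ and an *address* $m\in[M]^{[\Lambda]\times[R]}$. It determines a terminal $t_Z(x)$. Coordinate $(r,c)$ of $t_Z(x)$ is the vertex on leg $m_{rc}$ of the star of $z^{rc}$ at distance $\min\{r,\ell_+\}$ from the center. All atoms of level at most 0 give the same terminal $o_Z$.

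A *configuration* is a tuple $S=(x_1,\dots,x_s)$ of atoms. Its *label* is
$$\Phi(S)=\varphi\Big(\frac1s\sum_{i=1}^s\delta_{t_Z(x_i)}\Big).$$
The label is symmetric in the atoms. We suppress its dependence on $\varphi$ and $Z$. Expectations include both unless they have been fixed.

Our first estimate bounds the fractional cost of moving one atom.

**LEMMA 4.** *If $|\ell-\ell'|\le1$ and $(m,m')$ is a $\gamma$-noisy pair, then $\mathrm E\,d(t_Z(\ell,m),t_Z(\ell',m'))\le1+\epsilon$.*

PROOF. In coordinate $(r,c)$ the two vertices are at distance at most 1 if $m_{rc}=m'_{rc}$, and at most $2\Lambda$ otherwise. Both lists consist of rows of $z^{rc}$, so their Hausdorff distance is at most its width. Thus the distance between the terminals is at most
$$1+\frac1R\sum_{r,c}\Big(2\Lambda\cdot\mathbf 1[m_{rc}\ne m'_{rc}]+K\cdot\mathrm{width}(z^{rc})\Big).$$
Its expectation is at most $1+2\Lambda^2\gamma+K\Lambda\alpha\le1+\epsilon$. □

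To measure whether a terminal is near the frames $Z$, put
$$\kappa(y,z)=\Big(1-4\max_{a\in L(y)}\mathrm{ham}(a,z_1)\Big)_+,\qquad q_Z(t)=\min_r\frac1R\sum_c\kappa(t_{rc},z^{rc})\in[0,1].$$

**LEMMA 5.** *We have $\mathrm E\,q_Z(o_Z)\ge1-\epsilon$. Moreover, for all $Z,t,t'$,*
$$\Delta\,|q_Z(t)-q_Z(t')|+\min\{2\Lambda,d(t,t')\}\le(1+2\Lambda/\Delta)\,d(t,t').$$

PROOF. The quantity $1-q_Z(o_Z)$ is at most $\frac4R\sum_{r,c}\mathrm{width}(z^{rc})$, whose expectation is at most $4\Lambda\alpha\le\epsilon$.

The second claim is immediate if $d(t,t')=\Delta$. Otherwise $h_r(t,t')\le d(t,t')/K$ for all $r$. Then
$$\Delta|q_Z(t)-q_Z(t')|\le4\Delta\max_rh_r(t,t')\le2d(t,t')/\Delta.\qquad\square$$

We now let the atoms travel outward. For real $\tau$, let $P_\tau$ be the law of an atom with a uniform address and an independent level $\lfloor\tau+WU\rfloor$, where $U$ is uniform in $[0,1)$. Put
$$Q(\tau)=\mathrm E\,q_Z(\Phi(S)),\qquad S\sim P_\tau^{\,s}.$$
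The function $Q$ is continuous, and is a polynomial between consecutive integers. At $\tau=1-W$ all levels are at most 0, so $\Phi(S)=o_Z$ and
$$Q(1-W)\ge1-\epsilon.\tag{2}$$
We will derive a differential inequality for $Q$.

### 3.2 Pivots

Call $\tau$ *regular* if $r=\lfloor\tau\rfloor$ lies in $[\Lambda]$ and $\epsilon\le\tau-r\le1-\epsilon$. In this subsection we fix a regular $\tau$, keep this meaning of $r$, and draw all atoms from $P=P_\tau$. The possible levels are $r,\dots,r+W$, each with probability between $\epsilon/W$ and $1/W$. In particular, every atom sits at a tip in each coordinate $(r,c)$.

If $S$ and $S'$ differ in at most $b$ positions, their distributions are at earthmover distance at most $\Delta b/s$. Nonzero distances are at least 1 and $\Gamma(\Delta)\le2\Delta$, so
$$\Pr_\varphi[\Phi(S)\ne\Phi(S')]\le Kb/s.\tag{3}$$

The following definitions are made for fixed $\varphi$ and $Z$. A *face* $F$ is a tuple of $s-1$ atoms, and $S_{-i}$ is the face obtained by deleting $x_i$ from $S$. Put $b=\lfloor\epsilon s/K\rfloor\le s/2$.

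- The *popularity* of a terminal $t$ is $p_F(t)=P\{x:\Phi(F,x)=t\}$. Let $t_F$ be the most popular terminal, with ties broken by a fixed order.
- Let $B_F=\{x:p_F(\Phi(F,x))\le\frac12\}$. If $x\notin B_F$, then $\Phi(F,x)=t_F$.
- Position $i$ is a *pivot* of $S$ if $p_{S_{-i}}(\Phi(S))\le1/s^2$. Let $J(S)$ be the set of pivots.
- $S$ is *stable* if resampling a uniformly random set of $b$ positions changes its label with probability at most $\frac18$.
- Let $A_F\subseteq B_F$ be the set of $x$ such that $(F,x)$ is stable and its last position is a pivot.

By (3) and Markov's inequality,
$$\mathrm E\,P(B_F)\le\frac{2K}s,\qquad\mathrm E\,|J(S)|\le2K,\qquad\Pr[S\text{ is not stable}]\le8\epsilon.\tag{4}$$

The sets $A_F$ are small for every face, and not just on average.

**LEMMA 6.** *For all $\varphi$, $Z$ and $F$, we have $P(A_F)\le2K/(\epsilon s)$.*

PROOF. Delete $b$ random positions from $F$ and add independent atoms $x'_0,\dots,x'_b$. Call the resulting configuration $S^*$. Let $N$ count the indices $j$ with $x'_j\in A_F$ and $\Phi(F,x'_j)=\Phi(S^*)$.

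Condition on $x'_j=x\in A_F$. Up to order, $S^*$ is the result of resampling $b$ random positions of $(F,x)$, conditioned on the last position not being chosen. That event has probability at least $\frac12$. By stability, $\Phi(S^*)=\Phi(F,x)$ with probability at least $\frac34$. Hence $\mathrm EN\ge\frac34(b+1)P(A_F)$.

If $j\neq j'$ are both counted, then $\Phi(F,x'_{j'})=\Phi(F,x'_j)$, and this terminal has popularity at most $1/s^2$. Therefore $\mathrm E\binom N2\le\binom{b+1}2/s^2\le\frac12$. Since $N\le1+\binom N2$, we get $P(A_F)\le2/(b+1)\le2K/(\epsilon s)$. □

Write $m^i$ for the address of $x_i$. Say that $c\in[R]$ *leaks* for $S$ if some tip in $L(\Phi(S)_{rc})$ is tied to a leg of $z^{rc}$ outside $\{m^i_{rc}:i\in J(S)\}$. Let $\mathrm{leak}(S)$ be the fraction of $c$ that leak. The next lemma says that a label knows about the frames essentially only through its pivots.

**LEMMA 7.** *If $R$ is large enough, independently of $\varphi$ and $\tau$, then $\mathrm E\,\mathrm{leak}(S)\le3\eta$.*

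PROOF. Fix $\varphi$ and $J\subseteq[s]$. Let $\mathcal B$ be the set of pairs $(Z,S)$ with $J(S)=J$ and $\mathrm{leak}(S)\ge2\eta$. It suffices to show that $\Pr[\mathcal B]<\delta:=\eta2^{-s}$. Suppose not.

Call $(z^{rc},m^1_{rc},\dots,m^s_{rc})$ the *state* of $c$. The $R$ states are independent of each other and of the rest of $(Z,S)$. In this state, atom $i$ *occupies* row $m^i_{rc}$ of $z^{rc}$, which is a tip. Consider the following random moves on $(Z,S)$.

- Move $i$, for $i\in[s]\setminus J$, resamples $x_i$ from $P$.
- Move 0 resamples every state, independently, conditioned on the sequence of $s$ tips occupied in it.

Each move resamples $(Z,S)$ within its cell in some partition of the probability space.

*Many moves can preserve the label.* Move 0 changes none of the terminals $t_Z(x_i)$, so $\Phi$ is constant on its cells. In a cell of move $i$, the labels of points of $\mathcal B$ have popularity above $1/s^2$, because $i\notin J$. Thus in every cell of every move, $\Phi$ takes at most $s^2$ values on $\mathcal B$.

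Put $p=\delta/(2(s+1)s^2)$. We prune $\mathcal B$ as follows. Whenever the remaining points with a given label in a given cell have conditional probability in $(0,p)$, delete them. Each cell suffers at most $s^2$ deletions. So the total probability deleted is at most $(s+1)s^2p=\delta/2$, and a nonempty set $\mathcal B'$ remains. From any point of $\mathcal B'$, any move stays in $\mathcal B'$ and preserves the label with probability at least $p$.

A *round* performs all the moves in a fixed order. Start at a point of $\mathcal B'$, with label $t$, and perform $n$ rounds. With probability at least $p^{n(s+1)}$ we end in $\mathcal B$ with label $t$.

*The states mix.* During the rounds the $R$ states evolve independently. Each follows the same finite Markov chain, which does not depend on $R$, $\tau$ or $\varphi$. The chain preserves the tips occupied by the atoms in $J$.

We claim that it connects any two states that agree on these tips. Every move may leave a state unchanged and may be reversed, and all frames have positive probability. If $J\ne\emptyset$, fix $i_0\in J$ and, in both states, move all atoms outside $J$ to the leg of $i_0$. The resulting states lie in one cell of move 0. If $J=\emptyset$, move all atoms to one leg. The states in which all atoms occupy a given tip $a$ form one cell of move 0. The cells of $a$ and $a'$ are connected through any frame having both as rows. This proves the claim.

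The chain is thus irreducible and aperiodic on each such class. It converges to the original law of a state, conditioned on the tips occupied by $J$. Choose $n$, independently of $R$, so that from every start it is within $\eta/2$ of this limit in total variation after $n$ rounds.

Let $\mathcal E_c$ be the event that some tip in the fixed list $L(t_{rc})$ is tied to a leg of $z^{rc}$ not used by $J$. Under the limit law, condition also on the legs used by $J$. The frame is then a random frame conditioned on those rows. By Lemma 2(ii) and a union bound over at most $M$ tips and $M$ legs, $\mathcal E_c$ has probability at most $\eta$.

After $n$ rounds, therefore, the events $\mathcal E_c$ are independent and have probability at most $3\eta/2$ each. By Chebyshev's inequality, a $2\eta$ fraction of them occur with probability at most $1/(\eta^2R)$. But that many do occur if we end in $\mathcal B$ with label $t$. Hence $p^{n(s+1)}\le1/(\eta^2R)$, which is false for large $R$. □

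We now show that removing pivots moves the label by the full distance between two tips. Put
$$\mathrm{jump}_F(x)=\mathbf 1[x\in A_F]\cdot\min\{2r,\ d(\Phi(F,x),t_F)\}.$$

**LEMMA 8.** *For a random face $F$ and an independent atom $x$, we have $s\cdot\mathrm E\,\mathrm{jump}_F(x)\ge2r\,(Q(\tau)-12\epsilon)$.*

PROOF. Draw $S$ and further independent atoms $x'_1,\dots,x'_s$. Let $S^i$ be $S$ with $x_i$ replaced by $x'_i$. Put $J^*=\{i:x_i\in A_{S_{-i}}\}$. If $S$ is stable, then $J^*=J(S)$.

The configuration $S^i$ is distributed as $S$ and is independent of $x_i$. So Lemma 6 gives, for any nonnegative functions $f_i$, which may depend on $\varphi$ and $Z$,
$$\mathrm E\sum_{i\in J^*}f_i(S^i)\le\frac{2K}{\epsilon s}\sum_{i=1}^s\mathrm E\,f_i(S).\tag{5}$$

Let $\mathcal G$ be the event that

(a) $S$ is stable;

(b) $x'_i\notin B_{S_{-i}}$ for all $i\in J^*$; and

(c) for all $i\ne j$, at most $2R/M$ values of $c$ have $m^i_{rc}=m^j_{rc}$.

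Condition (a) fails with probability at most $8\epsilon$. By (4) and (5), condition (b) fails with probability at most $4K^2/(\epsilon s)$, which is at most $\epsilon$ for large $s$. For large $R$, condition (c) fails with probability at most $\epsilon$. So $\Pr[\mathcal G]\ge1-10\epsilon$.

Assume that $\mathcal G$ holds. By (b), every $i\in J^*$ satisfies $\Phi(S^i)=t_{S_{-i}}$ and $i\notin J(S^i)$. Call $c$ *bad* if it leaks for $S$, or leaks for some $S^i$ with $i\in J^*$, or has $m^i_{rc}=m^j_{rc}$ for some $i\in J^*$ and $j\in J(S^i)$. By (c), the fraction of bad $c$ is at most
$$X:=\mathrm{leak}(S)+\sum_{i\in J^*}\Big(\mathrm{leak}(S^i)+\frac2M|J(S^i)|\Big).$$
By Lemma 7, (4) and (5), the unconditional expectation satisfies
$$\mathrm EX\le3\eta\Big(1+\frac{2K}\epsilon\Big)+\frac{8K^2}{\epsilon M}\le2\epsilon.$$

Suppose that $c$ is not bad and $\kappa(\Phi(S)_{rc},z^{rc})>0$. We claim that
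$$\sum_{i\in J^*}\mathrm{dist}_r\big(\Phi(S)_{rc},\Phi(S^i)_{rc}\big)\ge2r.\tag{6}$$
Otherwise, by Lemma 3, some tip $a$ belongs to the lists of all these vertices. Since $\kappa>0$, Lemma 2(i) ties $a$ to some leg of $z^{rc}$. As $c$ does not leak for $S$, this leg is $m^i_{rc}$ for some $i\in J^*$. As $c$ does not leak for $S^i$, the same leg is used by a pivot $j$ of $S^i$. Since $j\ne i$, we get $m^i_{rc}=m^j_{rc}$. Then $c$ is bad, a contradiction.

The fraction of $c$ with $\kappa>0$ is at least $q_Z(\Phi(S))$. Average (6) over $c$, and use $d\ge\min\{\Delta,d_r\}$ and $2r\le\Delta$. On $\mathcal G$ this gives
$$\sum_{i=1}^s\mathrm{jump}_{S_{-i}}(x_i)\ge\min\Big\{2r,\sum_{i\in J^*}d_r(\Phi(S),\Phi(S^i))\Big\}\ge2r\big(q_Z(\Phi(S))-X\big).$$
Off $\mathcal G$ the left-hand side is nonnegative. Taking expectations proves the lemma. □

### 3.3 The Cost of Integral Solutions

An edge that moves one atom can pay for a pivot at either endpoint. It also pays for the decrease in $Q$. We show that these three costs add up. Put
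$$g=(1+\epsilon)(1+1/W)(1+2\Lambda/\Delta)\,\Gamma(\Delta).$$

**LEMMA 9.** *For every noninteger $\tau$, we have $-\Delta Q'(\tau)\le g$. For regular $\tau$,*
$$-\Delta Q'(\tau)+4\lfloor\tau\rfloor Q(\tau)\le g+49\Lambda\epsilon.$$

PROOF. Let $r=\lfloor\tau\rfloor$ and $F\sim P_\tau^{\,s-1}$. Define a measure $\omega$ on pairs of atoms $(x,x')$. The addresses form a $\gamma$-noisy pair, independently of the levels. The pair of levels $(\ell,\ell+1)$ has mass $1/W$ for each $r\le\ell<r+W$. The pairs $(r,r)$ and $(r+W,r+W)$ have mass $1/(2W)$ each.

The total mass is $1+1/W$, and the marginals of $\omega$ satisfy
$$\omega_2-\omega_1=\frac{d}{d\tau}P_\tau,\qquad\omega_1+\omega_2\ge2P_\tau.\tag{7}$$

Write $t=\Phi(F,x)$ and $t'=\Phi(F,x')$. By (7) and the symmetry of $\Phi$,
$$Q'(\tau)=s\,\mathrm E\int\big(q_Z(t')-q_Z(t)\big)\,d\omega.$$
The distributions of $(F,x)$ and $(F,x')$ are at earthmover distance at most $d(t_Z(x),t_Z(x'))/s$. Lemmas 1 and 4 therefore give
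$$s\,\mathrm E\int d(t,t')\,d\omega\le(1+\epsilon)(1+1/W)\,\Gamma(\Delta).$$
By Lemma 5,
$$-\Delta Q'(\tau)+s\,\mathrm E\int\min\{2\Lambda,d(t,t')\}\,d\omega\le g.\tag{8}$$
This proves the first claim.

Now let $\tau$ be regular. For all $x,x'$,
$$\min\{2\Lambda,d(t,t')\}\ge\mathrm{jump}_F(x)+\mathrm{jump}_F(x')-2r\big(\mathbf 1_{A_F\times B_F}+\mathbf 1_{B_F\times A_F}\big)(x,x').\tag{9}$$
Indeed, if $x'\notin B_F$, then $t'=t_F$ and $\mathrm{jump}_F(x')=0$. The case $x\notin B_F$ is symmetric. If both atoms lie in $B_F$, the right-hand side is at most 0.

By (7) and Lemma 8, the two jump terms contribute at least $4r(Q(\tau)-12\epsilon)$ to (8).

For the last term of (9), apply (1) to each pair of levels. Each level has probability at least $\epsilon/W$, so
$$\omega(A_F\times B_F)+\omega(B_F\times A_F)\le4(W/\epsilon)^2\big(P(A_F)P(B_F)\big)^{1/2+\chi}.$$
By Lemma 6, (4) and Jensen's inequality, the expectation of this is at most
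$$4(W/\epsilon)^2\Big(\frac{4K^2}{\epsilon s^2}\Big)^{1/2+\chi}.$$
Here $\chi$ depends only on $M$ and $\gamma$. For large $s$ the bound is at most $\epsilon/(2\Lambda s)$, whatever $R$ is. The last term of (9) thus subtracts at most $\epsilon$ in (8), and the second claim follows. □

**THEOREM 10.** $\Gamma(\Delta)\ge\sqrt{8\Delta/\pi}-O(\Delta^{1/4})$.

PROOF. We may assume that $\Delta$ is large. Put $\psi(\tau)=\exp(-2(\tau-1)_+^2/\Delta)$. For noninteger $\tau\in(1-W,\Lambda+1)$,
$$-\Delta(\psi Q)'=\psi\cdot\big(-\Delta Q'+4(\tau-1)_+Q\big).$$
By Lemma 9, this is at most $g\psi$ for $\tau<1$, and at most $g\psi+49\Lambda\epsilon$ for regular $\tau$. The remaining $\tau$ form a set of measure $2\epsilon\Lambda$, on which it is at most $g\psi+4\Lambda$.

Integrate from $1-W$ to $\Lambda+1$, using (2) and $\int_0^\infty e^{-2u^2/\Delta}\,du=\sqrt{\pi\Delta/8}$. We get
$$\Delta\big(1-\epsilon-e^{-2\Lambda^2/\Delta}\big)\le g\big(W+\sqrt{\pi\Delta/8}\big)+57\Lambda^2\epsilon.$$
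This holds for every $\epsilon\in(0,\frac12)$. Letting $\epsilon\to0$,
$$\Gamma(\Delta)\ge\frac{\Delta\,(1-e^{-2\Lambda^2/\Delta})}{(1+1/W)(1+2\Lambda/\Delta)\big(W+\sqrt{\pi\Delta/8}\big)}.$$
Choose $W=\lceil\Delta^{1/4}\rceil$ and $\Lambda=\lceil\Delta^{3/4}\rceil$. The right-hand side is $\sqrt{8\Delta/\pi}\,(1-O(\Delta^{-1/4}))$. □

## 4. HARDNESS OF 0-EXTENSION

We use the following result, whose reduction leaves the terminal metric unchanged.

**THEOREM 11.** *(Manokaran et al. [12].) Assume the Unique Games Conjecture. Suppose that some instance of 0-EXTENSION with terminal metric $(T,d)$ has earthmover integrality ratio greater than $a\ge1$. Then it is NP-hard to approximate 0-EXTENSION with terminal metric $(T,d)$ within a factor of $a$.*

Apply it to the instances given by Theorem 10. Rounding $\Delta$ down to an integer makes all their distances rational. We get

**THEOREM 12.** *Assume the Unique Games Conjecture. There is a constant $C$ such that, for every sufficiently large $\Delta$, there is a fixed metric of diameter at most $\Delta$ on which it is NP-hard to approximate 0-EXTENSION within $\sqrt{8\Delta/\pi}-C\Delta^{1/4}$.*

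A proof of the conjecture has recently been announced [15]. No other section of this paper uses it.

## 5. A MATCHING APPROXIMATION ALGORITHM FOR 0-EXTENSION

For a distribution $\mu$, put $d(t,\mu)=\sum_{t'}d(t,t')\mu_{t'}$ and $\rho(\mu)=\sum_t\mu_t\,d(t,\mu)$. Rounding $\mu$ directly would make it expensive to move mass at a terminal $t$ with large $d(t,\mu)$. We first reweight $\mu$ so that all terminals are equally expensive. Put $\beta=\Delta^{1/4}$ and $\tilde d(t,t')=d(t,t')+\beta$, including when $t=t'$.

**LEMMA 13.** *For every distribution $\mu$ there is a unique positive vector $\lambda$ with*
$$\lambda_t\sum_{t'}\tilde d(t,t')\lambda_{t'}\mu_{t'}=1\qquad\text{for all }t\in T.\tag{10}$$
*It is continuous in $\mu$, and smooth along the interior of every segment. Put $\nu_t=\lambda_t\mu_t$, $\bar\nu=\nu/\|\nu\|_1$, $\sigma=\|\nu\|_1^{-2}$ and $a(t)=d(t,\bar\nu)+\beta$. Then*
$$\lambda_t=\sqrt\sigma/a(t),\qquad\sigma=\rho(\bar\nu)+\beta\le\rho(\mu)+\beta.$$

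PROOF. Write $u_t=\ln\lambda_t$. On the support of $\mu$, equation (10) says that $u$ is a critical point of
$$\Psi(u)=\frac12\sum_{t,t'}\tilde d(t,t')\mu_t\mu_{t'}e^{u_t+u_{t'}}-\sum_t\mu_tu_t.$$
Since $\tilde d(t,t)>0$, the function $\Psi$ has a positive definite Hessian and tends to infinity as $\|u\|\to\infty$. So it has a unique critical point, its minimizer. Off the support, (10) then determines $\lambda_t$. The support is constant on the interior of a segment, so smoothness follows from the implicit function theorem.

Equation (10) reads $\lambda_t=\sqrt\sigma/a(t)$. Multiplying (10) by $\mu_t$ and summing gives $\sigma=\rho(\bar\nu)+\beta$. Thus $\sigma$ and $a(t)$ lie in $[\beta,\Delta+\beta]$, and $\lambda$ stays in a compact set of positive vectors. Continuity follows from uniqueness.

The minimum of $\Psi$ is $\frac12-\sum_t\mu_tu_t$. At the constant vector $-\frac12\ln(\rho(\mu)+\beta)$, its value is $\frac12+\frac12\ln(\rho(\mu)+\beta)$. Comparing these and using Jensen's inequality,
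$$\|\nu\|_1\ge\exp\Big(\sum_t\mu_tu_t\Big)\ge(\rho(\mu)+\beta)^{-1/2}.\qquad\square$$

The weights change slowly. Let $\mu=(1-\theta)\mu^0+\theta\mu^1$ with $0<\theta<1$. Put $\ell=\mathrm{emd}(\mu^0,\mu^1)$, and let a dot denote the derivative in $\theta$.

**LEMMA 14.** *With $u=\ln\lambda$, we have $\sigma\sum_t\mu_t|\dot u_t|\le12\,(1+2\rho(\mu)/\beta)\,\ell$.*

PROOF. By the triangle inequality, $a$ is 1-Lipschitz, $\tilde d(t,t')\le a(t)+a(t')$, and $a(t)\ge\sigma/2$. Put
$$C(t,t')=\lambda_t\tilde d(t,t')\lambda_{t'}=\frac{\sigma\,\tilde d(t,t')}{a(t)a(t')}.$$
For $t'\ne t''$,
$$\frac{|C(t,t')-C(t,t'')|}{d(t',t'')}\le\frac{\sigma}{a(t)a(t')}+\frac{\sigma\,(a(t)+a(t''))}{a(t)a(t')a(t'')}\le\frac{12}\sigma.$$
Differentiating (10) gives
$$\sum_{t'}C(t,t')\mu_{t'}(\dot u_t+\dot u_{t'})=-\sum_{t'}C(t,t')\dot\mu_{t'}.$$
The right-hand side has absolute value at most $12\ell/\sigma$. Put $X=\sum_t\mu_t|\dot u_t|$. Multiplying by $\mu_t\dot u_t$ and summing,
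$$\frac12\sum_{t,t'}C(t,t')\mu_t\mu_{t'}(\dot u_t+\dot u_{t'})^2\le\frac{12\ell X}\sigma.$$
Since $C(t,t')\mu_t\mu_{t'}\ge(\beta/\sigma)\bar\nu_t\bar\nu_{t'}$, the left-hand side is at least $(\beta/\sigma)\sum_t\bar\nu_t\dot u_t^2$. Hence $\sum_t\bar\nu_t\dot u_t^2\le12\ell X/\beta$.

Now $\bar\nu_t=\sigma\mu_t/a(t)\le2\mu_t$, and so $\sum_t\mu_ta(t)\le2\rho(\mu)+\beta$. By the Cauchy–Schwarz inequality,
$$X^2\le\Big(\sum_t\bar\nu_t\dot u_t^2\Big)\Big(\sum_t\frac{\mu_ta(t)}\sigma\Big)\le\frac{12\ell X}\beta\cdot\frac{2\rho(\mu)+\beta}\sigma.\qquad\square$$

We sample as Kleinberg and Tardos [11] do. Draw one shared sequence of independent uniform pairs $(t,h)\in T\times(0,1]$. A nonzero vector $\nu\in[0,1]^T$ *accepts* $(t,h)$ if $h\le\nu_t$. Let $\mathrm{KT}(\nu)$ be the terminal of the first pair it accepts, which has law $\bar\nu$. The vectors of Lemma 13 qualify, because $\sigma\ge1$.

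Consider the first pair accepted by at least one of $\nu,\nu'$. With probability at most $(\nu_t-\nu'_t)_+/\|\nu\|_1$, it has terminal $t$ and only $\nu$ accepts it. Given this event, $\mathrm{KT}(\nu')$ still has law $\bar\nu'$. Therefore
$$\mathrm E\,d(\mathrm{KT}(\nu),\mathrm{KT}(\nu'))\le\sum_t\left(\frac{(\nu_t-\nu'_t)_+}{\|\nu\|_1}d(t,\bar\nu')+\frac{(\nu'_t-\nu_t)_+}{\|\nu'\|_1}d(t,\bar\nu)\right).\tag{11}$$

Finally, put
$$p(\rho)=\sqrt{2/\pi}\int_0^\infty e^{-v^2/2-v\rho/\sqrt\Delta}\,dv.$$
This function is positive and decreasing, and $p(0)=1$. Since $\int_0^\infty(v+y)e^{-v^2/2-vy}\,dv=1$ for every $y$,
$$2\rho\,p(\rho)+2\Delta\,|p'(\rho)|=\sqrt{8\Delta/\pi}.\tag{12}$$

The algorithm solves the relaxation and draws a single uniform $U\in[0,1)$. Every node $v$ with $U\ge p(\rho(\mu^v))$ goes to one fixed terminal. Every other node goes to $\mathrm{KT}(\nu)$, where $\nu$ is obtained from $\mu^v$ by Lemma 13. Since $p(0)=1$, each terminal is assigned to itself.

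**THEOREM 15.** *On instances with $\mathrm{diam}(d)\le\Delta$, the algorithm can be implemented in randomized polynomial time with expected cost at most $\sqrt{8\Delta/\pi}+34\Delta^{1/4}$ times the value of the earthmover relaxation.*

PROOF. The algorithm defines a random terminal $\varphi(\mu)$ for every distribution $\mu$. For any $\mu,\mu'$,
$$\mathrm E\,d(\varphi(\mu),\varphi(\mu'))\le\Delta\,|p(\rho(\mu))-p(\rho(\mu'))|+p(\rho(\mu))\cdot\mathrm E\,d(\mathrm{KT}(\nu),\mathrm{KT}(\nu')).\tag{13}$$

Take an edge whose endpoints have distributions $\mu^0,\mu^1$. Let $\mu$ run along the segment between them, as above, and write $\rho=\rho(\mu)$. By (11), (13) and the triangle inequality, the function $\theta\mapsto\mathrm E\,d(\varphi(\mu^0),\varphi(\mu))$ is continuous on $[0,1]$. On $(0,1)$ its upper derivative is at most
$$\Delta\,|p'(\rho)|\,|\dot\rho|+p(\rho)\sqrt\sigma\sum_t|\dot\nu_t|\,a(t).\tag{14}$$

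The function $d(\cdot,\mu)$ is 1-Lipschitz, so $|\dot\rho|=2|\sum_t\dot\mu_td(t,\mu)|\le2\ell$. Also $\dot\nu_t=\lambda_t(\dot\mu_t+\mu_t\dot u_t)$ and $\lambda_ta(t)=\sqrt\sigma$. Lemmas 13 and 14 give
$$\sqrt\sigma\sum_t|\dot\nu_t|\,a(t)\le\sigma\|\dot\mu\|_1+\sigma\sum_t\mu_t|\dot u_t|\le\big(2\rho+2\beta+12+24\rho/\beta\big)\,\ell.$$
By (12), the quantity (14) is at most
$$\Big(\sqrt{8\Delta/\pi}+2\beta+12+\frac{12}\beta\sqrt{8\Delta/\pi}\Big)\ell\le\Big(\sqrt{8\Delta/\pi}+33.5\,\Delta^{1/4}\Big)\ell.$$
The same quantity therefore bounds the expected length of the edge. Summing over the edges bounds the expected cost.

It remains to consider the running time. The weights $\lambda$ come from minimizing the strongly convex function $\Psi$ over a known box. They, and the values of $p$, can be computed to exponentially small error in polynomial time. If the relaxation has positive value, the resulting error in cost is absorbed by replacing 33.5 with 34. If it has value 0, each component of the positive-weight edges contains at most one terminal, and a solution of cost 0 is immediate. Finally, we draw each pair $(t,h)$ conditioned on being accepted by some unassigned node. This does not change the law of the output, and at most $|V|$ pairs are needed. □

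Theorems 10 and 15 together give $\Gamma(\Delta)=\sqrt{8\Delta/\pi}\pm O(\Delta^{1/4})$.
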